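\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{Mean and variance of opinions in networks of identical Markovian
agents under unbiased influence: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolzern, Colaneri and De Nicolao studied identical Markovian agents with
irreducible stand-alone dynamics, subject to unbiased linear emulative
influence. They showed that the influence intensity has no effect on the
steady-state expected share of an opinion, whatever the graph. For binary
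opinions on a complete graph, the Peer Assembly, they also found the dynamics
of a pair of agents and the steady-state variance of the share, which does
depend on the intensity. In this paper, all four of their theorems are derived
from one identity for the probability flow due to a single agent. In the Peer
Assembly, conditioning on the opinion of one agent just adds a constant to one
transition rate in the steady-state balance of any other agent. The variance
therefore follows from the two-state balance that gives the mean, used a second
time. No birth-death chain, binomial sum, matrix inversion or dual process is
needed.
\end{abstract}

\section{Introduction}
\label{sec.intro}

A social platform decides how often its users see each other's opinions, and it
is natural to ask what changes when this exposure is raised for all opinions
alike. Bolzern, Colaneri and De Nicolao \cite{BCD19} addressed the question
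with a network of identical Markovian agents that emulate their neighbors with
a common intensity $\lambda$. Their main finding is that $\lambda$ acts on the
fluctuations of the opinion shares and leaves the steady-state averages
unchanged. In particular, let $N\ge2$ agents on a complete graph switch
spontaneously between two opinions at rates $q_{12},q_{21}>0$. Then the number
$n_1$ of agents with opinion 1 satisfies, in steady state,
\begin{equation}
\label{eq.main}
E[n_1/N]=\frac{q_{21}}{q},\qquad
\Var[n_1/N]=\frac{q_{12}q_{21}}{q^2N}
\left(1+\frac{\lambda(N-1)}{\lambda+q(N-1)}\right),
\end{equation}
where $q=q_{12}+q_{21}$. The proof in \cite{BCD19} obtains the dynamics of a
pair of agents by manipulating binomial sums, and then inverts a matrix to find
the equilibrium.

With two opinions, the model is also known as the noisy voter model
\cite{GM95}. On the complete graph it is a version of the Moran model with
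mutation \cite{Moran58} and of Kirman's herding model \cite{Kirman93}. This
literature offers three other routes to \eqref{eq.main}. The first one lumps
the network into a birth-death chain and works out either the moment equations
of $n_1$, see e.g.\ \cite{ALW08} for moments in Kirman's model, or its
beta-binomial stationary law, see e.g.\ \cite{BA26}. The second one derives and
solves a linear system for the second moments of the individual opinions
\cite{CTS16,BCD21}. The third one constructs a dual system of coalescing random
walks, whose meeting probabilities give the covariances \cite{GM95,PR21}.

Herein, the variance is obtained by repeating the calculation of the mean. An
isolated agent holds opinion 1 with steady-state probability
$q_{21}/(q_{12}+q_{21})$. In the complete network, an agent also copies each
of the others at rate $\eps=\lambda/(N-1)$, but by symmetry this causes no net
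flow of probability, so that the same formula holds. Now condition on a second
agent having opinion 1. Symmetry still cancels the copying of everybody else,
while the copying of that agent raises $q_{21}$ to $q_{21}+\eps$. The
conditional probability of opinion 1 is thus $(q_{21}+\eps)/(q+\eps)$, and this
is the second formula in \eqref{eq.main} in another form.

The results are not new, and the ingredients have precedents. Writing emulation
as copying is the basic device of voter models. That replacement by an outsider
does not alter the law of an exchangeable sample is a familiar idea in
population genetics, closely related to the consistency property of
\cite{CGR19}. That agents with a fixed opinion act as extra noise is used in
\cite{KST18,BA26}. The closest earlier result is the factorial moment duality
of the neutral Moran model, see \cite[Section 2.2]{BEH20} and its references,
of which Proposition~\ref{pr.peer} below is a differential form. The
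contribution of this paper is the short forward derivation, in which the
variance is read off a conditional two-state balance. None of the results just
mentioned is used in the proofs.

After the notation (Section~\ref{sec.not}), the model and the flow identity are
presented in Section~\ref{sec.model}. Section~\ref{sec.marg} proves the two
theorems of \cite{BCD19} on arbitrary graphs, and Section~\ref{sec.peer} proves
the two on the Peer Assembly, including \eqref{eq.main}. The proofs are
compared with the earlier ones in Section~\ref{sec.disc}.

\section{Notation}
\label{sec.not}

The indicator of an event $\mathcal E$ is $\mathcal I_{\mathcal E}$, a prime
denotes transposition, and a comma between events denotes intersection. A
\emph{rate matrix} has nonnegative off-diagonal entries and zero row sums, so
that its exponential is a stochastic matrix. A distribution of $N$ opinions is
\emph{exchangeable} if it is invariant under all permutations of the agents.

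Only two facts on finite continuous-time Markov chains are taken for granted,
see e.g.\ \cite{Norris97}. The distribution of the chain obeys the Kolmogorov
forward equation. If the chain is irreducible, it has a unique stationary
distribution, which is strictly positive and is the limit of the distribution
as $t\to\infty$ for every initial condition.

\section{The model of interacting Markovian agents}
\label{sec.model}

\subsection{Stand-alone and interaction models}

There are $N$ agents, and agent $r$ holds an opinion
$\sigma^{[r]}(t)\in\{1,\dots,M\}$. In isolation, every agent follows the same
irreducible rate matrix $Q=[q_{ij}]$, with stationary distribution $\tilde\pi$.
The agents are the nodes of a graph, in which $r$ has a nonempty set
$\mathcal N^{[r]}$ of neighbors. Given the intensity $\lambda\ge0$, let
$w_{rk}=\lambda/|\mathcal N^{[r]}|$ for $k\in\mathcal N^{[r]}$, and $w_{rk}=0$
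otherwise. In the \emph{unbiased linear emulative model} of \cite{BCD19}, agent
$r$ jumps from opinion $i$ to opinion $j\neq i$ at rate
\begin{equation}
\label{eq.rate}
q_{ij}+\sum_k w_{rk}\,\mathcal I_{\sigma^{[k]}(t)=j}.
\end{equation}
Equivalently, agent $r$ jumps spontaneously according to $Q$ and, in addition,
copies the current opinion of agent $k$ at rate $w_{rk}$. Copying an equal
opinion has no effect.

\subsection{Master Markov model and probability flows}

The configuration $\Sigma(t)=(\sigma^{[1]}(t),\dots,\sigma^{[N]}(t))$ is a
Markov chain in which one agent jumps at a time. It is irreducible, because
spontaneous jumps can bring the agents, one after another, to any opinions. The
term \emph{steady state} refers to its stationary distribution.

Let $\mathcal E$ be an event determined by $\Sigma(t)$. Denote by
$\Phi^{[r]}(\mathcal E)$ the \emph{net flow} into $\mathcal E$ due to agent
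$r$, that is, the expected rate at time $t$ of the jumps of $r$ that enter
$\mathcal E$, minus that of the jumps of $r$ that leave $\mathcal E$. The
forward equation reads
\begin{equation}
\label{eq.forward}
\frac{d}{dt}\Pr\{\mathcal E\}=\sum_{r=1}^N\Phi^{[r]}(\mathcal E),
\end{equation}
and an agent on whose opinion $\mathcal E$ does not depend contributes zero.
The argument $t$ is omitted when no confusion can arise.

\begin{lemma}
\label{le.flow}
If the event $\mathcal F$ depends only on the current opinions of agents other
than $r$, then
\begin{equation}
\label{eq.flow}
\Phi^{[r]}(\sigma^{[r]}=j,\mathcal F)
=\sum_{i=1}^M q_{ij}\Pr\{\sigma^{[r]}=i,\mathcal F\}
+\sum_k w_{rk}\Big(\Pr\{\sigma^{[k]}=j,\mathcal F\}
-\Pr\{\sigma^{[r]}=j,\mathcal F\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
No jump of $r$ affects $\mathcal F$. The first sum accounts for the spontaneous
jumps, the outflow being the term $i=j$. When $r$ copies $k$, the event
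$\{\sigma^{[r]}=j,\mathcal F\}$ holds afterwards if and only if
$\{\sigma^{[k]}=j,\mathcal F\}$ held before. This gives the second sum.
\end{proof}

\section{Marginalization on an arbitrary graph}
\label{sec.marg}

Let $\pi^{[r]}_j(t)=\Pr\{\sigma^{[r]}(t)=j\}$, and collect these probabilities
in the column vector $\pi^{[r]}(t)$.

\begin{theorem}
\label{th.marg}
In the model \eqref{eq.rate}, for any graph and any initial distribution,
\begin{equation}
\label{eq.marg}
\dot\pi^{[r]}_j=\sum_{i=1}^M q_{ij}\pi^{[r]}_i
+\lambda\Bigg(\frac{1}{|\mathcal N^{[r]}|}
\sum_{k\in\mathcal N^{[r]}}\pi^{[k]}_j-\pi^{[r]}_j\Bigg).
\end{equation}
\end{theorem}

\begin{proof}
Use \eqref{eq.forward} and \eqref{eq.flow}, with $\mathcal F$ the sure event.
\end{proof}

\begin{theorem}
\label{th.cons}
In the model \eqref{eq.rate}, for any graph and any initial distribution,
$\pi^{[r]}(t)\to\tilde\pi$ as $t\to\infty$, for every agent $r$.
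\end{theorem}

\begin{proof}
Let $\Pi$ be the matrix with rows $\pi^{[r]\prime}$, and let $W$ be the rate
matrix with off-diagonal entries $w_{rk}$. Eq.~\eqref{eq.marg} says that
$\dot\Pi=W\Pi+\Pi Q$, whence $\Pi(t)=e^{Wt}\Pi(0)e^{Qt}$. The rows of
$e^{Wt}\Pi(0)$ are probability vectors. Each row of $\Pi(t)$ is therefore a
convex combination of the rows of $e^{Qt}$, all of which tend to $\tilde\pi'$.
\end{proof}

\section{The case of the Peer Assembly}
\label{sec.peer}

The \emph{Unbiased Influence Peer Assembly} (UIPA) is the model \eqref{eq.rate}
with $M=2$ opinions on the complete graph of $N\ge2$ agents. Irreducibility
means that $q_{12},q_{21}>0$. Set
\[
q=q_{12}+q_{21},\qquad \eps=\frac{\lambda}{N-1},\qquad
\tilde\pi_1=\frac{q_{21}}{q},\qquad
\tilde\sigma^2=\tilde\pi_1(1-\tilde\pi_1)=\frac{q_{12}q_{21}}{q^2},
\]
so that $w_{rk}=\eps$ for all $k\ne r$. The rates are invariant under
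permutations of the agents. Hence an exchangeable initial distribution remains
exchangeable, and the stationary distribution, being unique, is exchangeable.
The independent and identically distributed initial opinions assumed in
\cite{BCD19} are a special case of exchangeable ones.

\subsection{Transient analysis}

The next proposition shows that conditioning on $m$ agents who agree adds
$m\eps$ to the rate towards their opinion, and that the remaining agents drop
out. Only $m=0$ and $m=1$ are needed for the theorems.

\begin{proposition}
\label{pr.peer}
Consider the UIPA with an exchangeable initial distribution, and let
$\{i,j\}=\{1,2\}$. Let $S$ be a set of $m\ge0$ agents, let $r\notin S$, and let
$\mathcal F$ be the event that all agents in $S$ have opinion $j$ at time $t$.
Then
\begin{equation}
\label{eq.peer}
\frac{d}{dt}\Pr\{\sigma^{[r]}=j,\mathcal F\}
=(m+1)\Big[(q_{ij}+m\eps)\Pr\{\sigma^{[r]}=i,\mathcal F\}
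-q_{ji}\Pr\{\sigma^{[r]}=j,\mathcal F\}\Big].
\end{equation}
\end{proposition}

\begin{proof}
Consider the terms $k\neq r$ of the second sum in \eqref{eq.flow}. If
$k\notin S$, exchanging $k$ and $r$ preserves both $\mathcal F$ and the
distribution, so the term is zero. If $k\in S$, then $\mathcal F$ implies
$\sigma^{[k]}=j$, so the term is $\eps\Pr\{\sigma^{[r]}=i,\mathcal F\}$. Since
$q_{jj}=-q_{ji}$, the flow due to $r$ is the square bracket in \eqref{eq.peer}.
The event $\{\sigma^{[r]}=j,\mathcal F\}$ depends only on the $m+1$ agents in
$S\cup\{r\}$ and is symmetric in them. Each of them thus contributes this same
flow to \eqref{eq.forward}.
\end{proof}

For $m=0$, eq.~\eqref{eq.peer} is the equation of an isolated agent. For $m=1$,
it describes the joint probabilities
$\pi^{[rs]}_{ij}(t)=\Pr\{\sigma^{[r]}(t)=i,\sigma^{[s]}(t)=j\}$.

\begin{theorem}
\label{th.pair}
In the UIPA with an exchangeable initial distribution, any two distinct agents
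$r,s$ satisfy
\begin{equation}
\label{eq.offdiag}
\pi^{[rs]}_{12}=\pi^{[rs]}_{21}
=\tfrac12\big(1-\pi^{[rs]}_{11}-\pi^{[rs]}_{22}\big)
\end{equation}
and
\begin{equation}
\label{eq.pair}
\begin{aligned}
\dot\pi^{[rs]}_{11}&=-2q_{12}\pi^{[rs]}_{11}
+(q_{21}+\eps)\big(1-\pi^{[rs]}_{11}-\pi^{[rs]}_{22}\big),\\
\dot\pi^{[rs]}_{22}&=-2q_{21}\pi^{[rs]}_{22}
+(q_{12}+\eps)\big(1-\pi^{[rs]}_{11}-\pi^{[rs]}_{22}\big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Eq.~\eqref{eq.offdiag} holds by exchangeability and normalization. Inserting it
in \eqref{eq.peer}, with $S=\{s\}$ and $j=1,2$, gives \eqref{eq.pair}.
\end{proof}

The system \eqref{eq.pair} is the matrix equation of \cite{BCD19}, written row
by row.

\subsection{Steady-state analysis}

The main theorem follows directly from Proposition~\ref{pr.peer}, without using
Theorems~\ref{th.marg}--\ref{th.pair}.

\begin{theorem}
\label{th.var}
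In the UIPA, for any $N\ge2$ and $\lambda\ge0$, the steady-state number $n_1$
of agents with opinion 1 satisfies $E[n_1/N]=\tilde\pi_1$ and
\begin{equation}
\label{eq.var}
\Var[n_1/N]=\frac{\tilde\sigma^2}{N}
\left(1+\frac{\lambda(N-1)}{\lambda+(q_{12}+q_{21})(N-1)}\right).
\end{equation}
\end{theorem}

\begin{proof}
In steady state the bracket in \eqref{eq.peer} vanishes. For $j=1$, this says
that, given $\mathcal F$, the odds of $\sigma^{[r]}=1$ against $\sigma^{[r]}=2$
are $(q_{21}+m\eps):q_{12}$. Taking $m=0$ and then $m=1$, we get, for $s\ne r$,
\[
\Pr\{\sigma^{[r]}=1\}=\frac{q_{21}}{q}=\tilde\pi_1,\qquad
\Pr\{\sigma^{[r]}=1\mid\sigma^{[s]}=1\}=\frac{q_{21}+\eps}{q+\eps}
=\tilde\pi_1+(1-\tilde\pi_1)\frac{\eps}{q+\eps}.
\]
So $n_1$ is a sum of $N$ indicators with mean $\tilde\pi_1$, variance
$\tilde\sigma^2$ and pairwise covariance $\tilde\sigma^2\eps/(q+\eps)$.
Therefore
\[
\Var[n_1]=N\tilde\sigma^2\Big(1+(N-1)\frac{\eps}{q+\eps}\Big),
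\]
which is \eqref{eq.var} after division by $N^2$.
\end{proof}

The correlation $\eps/(q+\eps)$ between two agents increases from $0$ to $1$ as
$\lambda$ goes from $0$ to $\infty$. Accordingly, the variance increases from
$\tilde\sigma^2/N$ to $\tilde\sigma^2$, the latter being the herding limit
discussed in \cite{BCD19}.

\begin{example}
Let $N=100$ and $q_{12}=q_{21}=1$. For $\lambda=0,2,10$ the correlation is $0$,
$1/100$ and $5/104$. To four decimals, the variances are $0.0025$, $0.0050$ and
$0.0144$, the values tabulated in \cite{BCD19}.
\end{example}

\begin{remark}
The odds in the last proof are valid for every $m\le N-1$. By the chain rule,
$n\le N$ given agents all have opinion 1 with steady-state probability
\[
\prod_{m=0}^{n-1}\frac{q_{21}+m\eps}{q+m\eps}.
\]
This is the classical P\'olya urn formula, which gives all the factorial
moments of $n_1$.
\end{remark}

\section{Discussion and concluding remarks}
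\label{sec.disc}

The four theorems of \cite{BCD19} have been recovered in full from the identity
\eqref{eq.flow}. For the Peer Assembly, the argument rests on two exchanges of
agents. Exchanging $r$ with an agent outside the pair $\{r,s\}$ cancels the
probabilities that involve three agents, and replaces the binomial sums of the
original proof. Exchanging $r$ with $s$ shows that the two agents carry equal
flows into the event that both have opinion 1. In steady state each flow must
then vanish separately. This is why the balance of $r$ can be written as though
$s$ were frozen, and why no linear system is left to solve.

Compared with the other routes of Section~\ref{sec.intro}, the proof requires
neither a graphical construction and its dual, nor the computation and
normalization of a stationary law. Its nearest competitor is the calculation of
$E[n_1]$ and $E[n_1^2]$ from the birth-death chain, which is itself short, so
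that the gain is smaller there. That calculation lumps the chain, expands its
quadratic rates against $n_1$ and $n_1^2$, and solves for the second moment.
Here those steps are replaced by the substitution $q_{21}\mapsto q_{21}+\eps$
in the steady-state formula of a single agent.

The assumption of unbiased influence enters in Lemma~\ref{le.flow}, where the
rate of copying must not depend on the opinion being copied. As with the four
theorems in \cite{BCD19}, biased influence is not covered.

\end{document}
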